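# PATH DOUBLING FOR MARKOV DECISION PROCESSES WITH FEW STATES

Claude

*Autonomous unpublished manuscript*

Papadimitriou and Tsitsiklis solved deterministic finite horizon decision problems quickly in parallel by path doubling, and proved that the stochastic problem is P-complete. We show that path doubling extends to stochastic processes with costs in $[0,1]$, provided that the number of states is fixed and a small error is allowed. No mixing or discounting is assumed. For a fully observed nonstationary process with horizon $T$, we find a policy within $2^{-p}$ of the optimum in parallel time polynomial in $p$ and in the logarithm of the input size, with work nearly linear in $T$. For an unobserved process we find a policy of cost at most $(1+\varepsilon)\mathrm{OPT}+2^{-p}$, in polylogarithmic parallel time and again with work nearly linear in $T$. If that process is stationary, sequential time polynomial in the input size, $\log T$, $p$ and $1/\varepsilon$ suffices. The unobserved results extend to partial observation, if the optimum is taken over controllers with a clock and a fixed amount of memory. In the unobserved case the degree of the polynomials must grow with the number of states unless FPT = W[1], and $1/\varepsilon$ cannot be replaced by its logarithm unless P = NP.

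**1. Introduction.** Dynamic programming handles the $T$ stages of a decision problem one after another. Papadimitriou and Tsitsiklis [PT] asked whether this can be avoided. For deterministic processes it can. A stretch of time is summarized by the matrix of cheapest paths across it, two adjacent summaries combine into one, and $\log T$ rounds of this *path doubling* solve the problem. For stochastic processes they proved P-completeness, and for unobserved ones NP-completeness. They also pointed out that dynamic programming takes exponential time on a stationary process whose horizon is written in binary. Computing an exactly optimal policy in that case is now known to be EXPTIME-complete [BKNPS].

These reductions use many states. They leave open what happens when the state space is small and only the horizon is long. Even then there is an obstacle to path doubling. A policy for a stretch of time produces a probability distribution over the final states, and the number of useful distributions grows with the length of the stretch.

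Earlier methods do not remove this obstacle. Särkkä and García-Fernández [SG] obtain logarithmic parallel time for deterministic and for linear quadratic control, and remark that their approach does not seem to give a tractable algorithm for general stochastic control. Song and Xu [SX] solve the pieces of the horizon separately, with an error guarantee that requires a bounded diameter. Interior point methods [Re] have iteration bounds that grow like $\sqrt T$. One can also tabulate cost vectors or state distributions on a grid, as in [Lo]. With $k$ states and a rounding error at each stage, the usual analysis calls for about $(T/\varepsilon)^{k-1}$ grid points. This multiplies the work by a power of $T$, and is useless for a binary horizon.

We show that, for fixed $k$ and fixed accuracy, *a summary of size polylogarithmic in $T$ suffices*. It is enough to keep $O(k\log\log T)$ significant bits of each probability. Three results follow, all for costs in $[0,1]$.

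- The fully observed problem is solved to $p$ bits in parallel time $p$ times a polynomial in $k$ and the logarithms of $p$ and the input size. The work exceeds that of dynamic programming by a factor $(k+\log T)^{O(k^3)}$, times a polynomial in $p$ and the length of the input numbers (Theorem 1).
- For fixed $k$, the unobserved problem has a parallel approximation scheme whose work is nearly linear in $T$ (Theorem 2).
- For fixed $k$, the stationary unobserved problem has an approximation scheme whose running time is polynomial in $\log T$ (Theorem 3). This is an exponential improvement on the grid method. It extends to discount factors written in binary, and to the design of controllers with fixed memory for partially observed processes.

The analysis rests on the fact that a long Markov chain with few states is only polylogarithmically sensitive to relative changes in its transition probabilities. Brody and Verbin [BV] discovered this phenomenon for read-once branching programs, where a sensitivity of $(\log T)^{\Theta(k)}$ is attained, and Steinberger [St] sharpened their bound. Lemmas 1 and 2 are a version with costs and relative errors, which we prove from scratch. The other ingredients also have precedents. Classifying transition matrices up to relative error appears in [DS], geometric grids for sets of trade-offs in [PY], and the scaling of reduced costs in [Ga]. Our contribution is a summary that can be composed repeatedly and that always gives a true lower bound on the optimum. The second property is what makes high precision possible.

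We do not obtain a parallel algorithm for general processes. The exponent $k^3$ makes our algorithms theoretical, and the overhead in Theorem 1 is guaranteed to be $T^{o(1)}$ only for $k=o((\log T/\log\log T)^{1/3})$. For large $k$, the interactive proofs of [FL] suggest that even approximation is hard to parallelize. We also claim nothing about partially observed processes with unrestricted memory.

Definitions are collected in §2. In §3 we develop the rounding method and treat the fully observed problem. Partial observation is the subject of §4.

**2. Definitions.**

*Complexity.* Parallel algorithms run on a PRAM, and their *work* is the total number of operations. We use the standard facts that sorting, and arithmetic on binary integers, take polylogarithmic time and polynomial work. The notation $\mathrm{poly}(\cdot)$ stands for a polynomial of absolute constant degree. Logarithms are to base 2. The hypothesis FPT $\ne$ W[1] says that no W[1]-hard problem with parameter $k$ can be solved in time $f(k)$ times a polynomial in the input size, for any computable $f$.

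*Markov decision processes.* There are $k\ge2$ states, one of them initial, and decisions are made at times $0,\dots,T-1$. A *row* is a pair $(\mu,c)$, where $\mu$ is a distribution for the next state and $c\ge0$ is a cost. A *step* $(P,c)$ consists of one row for each state, so that $P$ is a stochastic matrix and $c$ is a vector. Steps are multiplied by the associative rule

$$(P,c)(P',c')=(PP',\;c+Pc').$$

A *plan* is a sequence of steps. Its expected total cost from state $i$ is the $i$th cost entry of its product.

In the *fully observed* problem we are given, for each time and state, a list of at most $m$ rows, called decisions. The optimal costs satisfy $v_T=0$ and

$$v_t(i)=\min_{(\mu,c)}\,(c+\mu v_{t+1}),$$

where the minimum is over the decisions at $(t,i)$. They are attained by a policy that depends only on the time and the state, and remembering the past does not help. A *subsolution* is a sequence of vectors with $u_T=0$ and $u_t(i)\le c+\mu u_{t+1}$ for every decision at $(t,i)$. By backward induction, every subsolution satisfies $u\le v$.

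In the *unobserved* problem we are given, for each time, a list of at most $m$ steps. We must choose one from each list in advance. The least cost of such a plan from the initial state is OPT. The problem is *stationary* if all the lists are equal, in which case the input is one list and the number $T$ in binary.

Input costs lie in $[0,1]$. Input numbers are fractions whose numerators and denominators have at most $b$ bits, and we take $b\ge\log m$. The accuracy parameters are an integer $p\ge1$ and a number $\varepsilon\in(0,1]$, which we may take to be a power of 2. By appending idle stages of cost zero we assume that $T=2^h$ with $h\ge1$. A *dyadic interval* is an interval $[a2^j,(a+1)2^j)\subseteq[0,T)$, where $a$ and $j$ are nonnegative integers.

**3. Rounding and parallel algorithms.** We first bound the effect of small relative errors, and then describe the algorithm.

*The variation along a chain.* For a distribution $\mu$ and a vector $g$, put

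$$\mathrm{dev}(\mu,g)=\min_z\sum_j\mu(j)\,|g(j)-z|.$$

This is a seminorm in $g$, and it is unchanged when a constant is added to $g$.

Let $s_0,\dots,s_n$, with $n\le T$, be a Markov chain on $k$ states, with any initial distribution and with transition matrices $P_0,\dots,P_{n-1}$. Given vectors $f_0,\dots,f_n$, put $\gamma_t=f_t-P_tf_{t+1}$ for $t<n$, and $\gamma_n=f_n$. Define

$$V(f)=\sum_{t<n}E\,\mathrm{dev}\big(P_t(s_t,\cdot),f_{t+1}\big),\qquad B(f)=\sum_{t\le n}E\,|\gamma_t(s_t)|.$$

LEMMA 1. *Let $\ell$ be a positive integer, $\theta=2^{-\ell}$, and $\Lambda_k=(2\ell+3)^{k-1}$. If all entries of $f$ lie in $[0,1]$, then*

$$V(f)\le(\Lambda_k-1)B(f)+(kT^2)^k\theta .$$

PROOF. We use induction on $k$, for all $n\le T$ at once. With one state, $V(f)=0$. Let $k\ge2$, and write $\theta'=((k-1)T^2)^{k-1}\theta$.

We begin with a special case. Let $\phi_n$ be the indicator of one state, let $\phi_t=P_t\phi_{t+1}$, and let $\pi=E\phi_n(s_n)$. We claim that

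$$V(\phi)\le(\Lambda_k-1)\pi+T(\theta'+T\theta).\tag{1}$$

Let $y_t$ be the least entry of $\phi_t$, and *mark* one state at time $t$ where it is attained. Each entry of $\phi_t$ is an average of entries of $\phi_{t+1}$. Hence $d_t=y_t-y_{t+1}$ is nonnegative, and $\sum_t d_t\le y_0\le\pi$. The vector $g_t=\phi_t-y_t$ has entries in $[0,1]$, vanishes at the marked state, and satisfies

$$P_tg_{t+1}=g_t+d_t.$$

Also $V(g)=V(\phi)$. Taking $z=0$ shows that the deviation at the marked state at time $t$ is at most $d_t$. So the marked states contribute at most $\pi$ to $V(g)$.

We group the other contributions by the time $t_0<n$ at which the current run of unmarked states began. Fix $t_0$. For $t\ge t_0$, let $\nu_t(i)$ be the probability that a run begins at $t_0$, lasts through time $t$, and has $s_t=i$. Then $\nu_{t+1}=\nu_tQ_t$, where $Q_t$ is $P_t$ restricted to unmarked states. Put

$$M_t=\sum_i\nu_t(i),\qquad a_t=\nu_tg_t,\qquad a=a_n.$$

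Since $g_{t+1}$ vanishes at the marked state, $a_{t+1}=a_t+M_td_t$. Thus $a_t\le a$ and $\sum_t M_td_t\le a$. The quantity to be bounded is the sum of

$$W_t=\sum_i\nu_t(i)\,\mathrm{dev}\big(P_t(i,\cdot),g_{t+1}\big).$$

Taking $z=0$ gives $W_t\le a_{t+1}\le\min(a,M_t)$.

If $M_{t_0}<\theta$, then $\sum_t W_t\le T\theta$. Otherwise let $\tau\le n$ be the last time at which $M_\tau\ge\theta$. The terms with $t\ge\tau$ add up to at most $a+T\theta$. For $t_0\le t<\tau$ put $\rho_t=1-M_{t+1}/M_t$. Then

$$\sum_t\rho_t\le\ln(M_{t_0}/M_\tau)\le\ell .$$

Now build a chain on the $k-1$ unmarked states, for the times $t_0,\dots,\tau$. Whenever the old chain would enter the marked state, the new one restarts from the distribution of the survivors. Precisely, let $\kappa_t(i)$ be the probability of moving from $i$ to the marked state. The new chain starts from $\nu_{t_0}/M_{t_0}$ and has transitions

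$$\hat P_t(i,\cdot)=Q_t(i,\cdot)+\kappa_t(i)\,\nu_{t+1}/M_{t+1}.$$

By induction its distribution at time $t$ is $\nu_t/M_t$, under which $\kappa_t$ has mean $\rho_t$. The vector $\hat g_t=M_tg_t$ has entries in $[0,1]$ and mean $a_t$, and

$$\hat g_t-\hat P_t\hat g_{t+1}=\rho_t\hat g_t-M_{t+1}d_t-\kappa_ta_{t+1}.$$

The mean absolute value of the right side is at most $2\rho_ta+M_td_t$. Summing, and adding the terminal term $a_\tau$, we get $B(\hat g)\le(2\ell+2)a$ in the new chain.

Next we compare the deviations in the two chains. The new row moves mass $\kappa_t(i)$ from a state where $\hat g_{t+1}=0$ to states where $\hat g_{t+1}$ has mean $a_{t+1}$. By the triangle inequality,

$$\mathrm{dev}\big(P_t(i,\cdot),\hat g_{t+1}\big)\le\mathrm{dev}\big(\hat P_t(i,\cdot),\hat g_{t+1}\big)+\kappa_t(i)a_{t+1}.$$

When this is averaged with the weights $\nu_t(i)/M_t$, the left side becomes $(1-\rho_t)W_t$, and the last term becomes at most $\rho_ta$. In addition $\rho_tW_t\le\rho_ta$. Using the induction hypothesis for the new chain, we obtain

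$$\sum_tW_t\le V(\hat g)+(2\ell+1)a+T\theta\le\big((2\ell+2)\Lambda_{k-1}-1\big)a+\theta'+T\theta .$$

There are at most $T$ choices of $t_0$, and their values of $a$ add up to at most $Eg_n(s_n)\le\pi$. Including the marked states, the coefficient of $\pi$ is at most $(2\ell+2)\Lambda_{k-1}\le\Lambda_k-1$. This proves (1).

For general $f$, let $\phi^{\sigma,j}_t(i)$ be the probability of passing from $i$ at time $t$ to $j$ at time $\sigma$ if $t\le\sigma$, and zero otherwise. Then

$$f=\sum_{\sigma,j}\gamma_\sigma(j)\,\phi^{\sigma,j}.$$

The terms with $\sigma=0$ have no variation. There are at most $kT$ others, each with $|\gamma_\sigma(j)|\le1$. Apply (1) to each of them, with $n=\sigma$. Since $V$ is a seminorm,

$$V(f)\le(\Lambda_k-1)B(f)+kT^2(\theta'+T\theta).$$

Finally $\theta'+T\theta\le(kT^2)^{k-1}\theta$. ■

*Small relative errors.* Given $\varepsilon$ and a number $\eta\in(0,1]$, let $\ell$ be the least integer with $(kT^2)^k2^{-\ell}\le\eta/2$. Set

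$$\Lambda=(2\ell+3)^{k-1},\qquad\delta=\frac{\varepsilon}{2\Lambda(h+1)},\qquad\zeta=\frac{\delta\eta}{8k^2T}.$$

These choices give

$$e^{\delta\Lambda(h+1)}=e^{\varepsilon/2}\le1+\varepsilon.\tag{2}$$

Two nonnegative numbers are *close* if $|x-x'|\le\delta\min(x,x')+\zeta$. Rows, steps and plans are close if all corresponding entries are close. A plan is *bounded* if $\sum_t\max_ic_t(i)\le1$.

LEMMA 2. *Let two bounded plans of the same length $n\le T$ be close, and let $J$ and $J'$ be their costs from the same state. Then $J+\eta\le e^{\delta\Lambda}(J'+\eta)$.*

PROOF. Interpolate linearly from the plan $(P'_t,c'_t)$ at $\alpha=0$ to the plan $(P_t,c_t)$ at $\alpha=1$. Let $J(\alpha)$ be the cost of the intermediate plan, and $f_t$ its vector of remaining costs at time $t$. The entries of $f$ lie in $[0,1]$, and $B(f)=J(\alpha)$. Differentiating the recursion for $f$ gives

$$\frac{dJ}{d\alpha}=\sum_{t<n}E\big[(c_t-c'_t)(s_t)+((P_t-P'_t)f_{t+1})(s_t)\big],$$

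with the expectation taken in the intermediate chain.

Each row of $P_t-P'_t$ sums to zero. In each row we may therefore subtract from $f_{t+1}$ a number $z\in[0,1]$ that attains the deviation. Each difference of entries is, in absolute value, at most $\zeta$ plus $\delta$ times the intermediate entry. Lemma 1 now yields

$$\frac{dJ}{d\alpha}\le\delta\big(J(\alpha)+V(f)\big)+(k+1)T\zeta\le\delta\Lambda\big(J(\alpha)+\eta\big).$$

Integrate over $\alpha$. ■

*Standard rows.* Let $r$ and $w$ be the least integers with $2^{-r}\le\delta/(8k)$ and $2^{-w}\le\zeta$. Note that $w\ge\max(r,h)$. Let $G$ be the set of floating point numbers $a2^{-e}$, with integers $0\le a\le2^r$ and $r\le e\le w$. For $x\in[0,1]$, the nearest members $x^-\le x\le x^+$ of $G$ satisfy

$$x^+-x^-\le2^{1-r}x^-+2^{-w}.\tag{3}$$

To *round* a row of cost at most 1, set aside its largest probability, breaking ties by position. Replace every other entry $x$, including the cost, by either $x^-$ or $x^+$. Then adjust the entry set aside so that the probabilities add up to 1. A row has at most $2^k$ roundings, and we shall always keep all of them. Rows obtained in this way are called *standard*. A step is rounded by rounding its rows.

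LEMMA 3. *Every rounding of a row is a row close to it. Every row or step is a convex combination of its roundings. If the cost of a row is at most $2^j/T$, where $0\le j\le h$, then so is the cost of each rounding.*

PROOF. The entries rounded directly are close by (3). The entry set aside is at least $1/k$, and it changes by at most $2^{1-r}+k2^{-w}\le\delta/(2k)$. It therefore stays at least $1/(2k)$, and is close to its old value.

For the second claim, round the entries independently at random, each with its original value as mean. The adjusted entries then have the right means too. The last claim holds because $2^j/T\in G$. ■

There are at most $k|G|^k$ standard rows, and their entries are multiples of $2^{-w}$. Let $N=(k|G|^k)^k$, which bounds the number of standard steps. Put $L=k+\log(T/\eta)$. Then $\ell=O(L^2)$, $2^r=L^{O(k)}/\varepsilon$ and $w=O(r+L)$. Since $|G|\le(2^r+1)w$,

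$$N=(L^k/\varepsilon)^{O(k^2)}.\tag{4}$$

*Path doubling.* We now turn to the fully observed problem.

LEMMA 4. *Suppose that all costs of a fully observed process lie in $[0,1/T]$. Then a subsolution $u\ge0$ satisfying*

$$v_t(i)+\eta\le(1+\varepsilon)(u_t(i)+\eta)\quad\text{for all }t\text{ and }i$$

*can be computed in time $\mathrm{poly}(\log(bTN))$ with work $mT\,\mathrm{poly}(b,N)$. Its entries are multiples of $2^{-w(h+1)}$.*

PROOF. For each dyadic interval $I$ and state $i$ we build a set $S_I(i)$ of standard rows. If $I=[t,t+1)$, it consists of all roundings of the decisions at $(t,i)$. If $I$ has halves $I'$ and $I''$, it consists of all roundings of the rows

$$\Big(\sum_j\mu(j)\mu_j,\;\;c+\sum_j\mu(j)c_j\Big),\qquad(\mu,c)\in S_{I'}(i),\quad(\mu_j,c_j)\in S_{I''}(j).\tag{5}$$

By Lemma 3, all costs associated with $I$ are at most $|I|/T$, both before and after rounding.

Define a monotone operator $H_I$ by

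$$(H_Ix)(i)=\min\{c+\mu x:(\mu,c)\in S_I(i)\}.$$

Each unrounded row is a convex combination of rows in $S_I(i)$. Hence $(H_{[t,t+1)}x)(i)\le c+\mu x$ for every decision at $(t,i)$, and

$$H_Ix\le H_{I'}H_{I''}x.\tag{6}$$

Let $I(t)=[t,t^*)$ be the longest dyadic interval that begins at $t$. Define $u_T=0$ and $u_t=H_{I(t)}u_{t^*}$.

We check that $u$ is a subsolution. If $t^*>t+1$, applying (6) repeatedly to the left half gives

$$u_t\le H_{[t,t+1)}H_{[t+1,t+2)}H_{[t+2,t+4)}\cdots H_{[(t+t^*)/2,\,t^*)}\,u_{t^*}.$$

The intervals after the first are $I(t+1),I(t+2),I(t+4),\dots$. So $u_t\le H_{[t,t+1)}u_{t+1}$, and this also holds when $t^*=t+1$. Thus $u$ is a subsolution.

To estimate its accuracy, fix $t$ and $i$. The intervals $I(t),I(t^*),\dots$ partition $[t,T)$ into at most $h+1$ blocks. For $0\le j\le h$, cut every block longer than $2^j$ into dyadic intervals of length $2^j$. Let $\mathcal M_j$ be the process with one stage for each resulting interval $I$, and with the sets $S_I(\cdot)$ as its decisions. Let $\mathcal M_{-1}$ be the given process on $[t,T)$. Write $O_j$ for the optimal cost of $\mathcal M_j$ from $i$, so that $O_{-1}=v_t(i)$ and $O_h=u_t(i)$.

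For $j\ge0$, an optimal policy of $\mathcal M_j$ defines a bounded plan. In each stage of length exactly $2^j$, replace every row by a row from which it was rounded. The new plan is bounded and close to the old one.

Its cost is also the cost of some policy of $\mathcal M_{j-1}$. For $j=0$ its rows are original decisions. For $j\ge1$ the replaced rows have the form (5), which a policy can carry out by remembering the state at the start of the stage. The new plan therefore costs at least $O_{j-1}$, and Lemma 2 gives

$$O_{j-1}+\eta\le e^{\delta\Lambda}(O_j+\eta).$$

Combining these $h+1$ inequalities with (2) proves the estimate.

The sets are built in $h+1$ parallel rounds, with duplicates removed by sorting. Each of the $T-1$ merges examines $\mathrm{poly}(N)$ combinations. The vectors $u_t$ are then computed in $h+1$ further rounds, in decreasing order of $|I(t)|$. Each application of an operator adds at most $w$ binary places. ■

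*High precision.* Decreasing $\varepsilon$ in Lemma 4 would be expensive. We use the lemma instead with $\varepsilon=1/4$ and $\eta=1/T$, so that $N=(k+\log T)^{O(k^3)}$, and halve the error repeatedly.

Suppose that $u$ is a subsolution of the given process and $v-u\le\lambda$. Initially we take $u=0$ and $\lambda=T$. Give each decision at $(t,i)$ the *reduced cost*

$$\bar c=c+\mu u_{t+1}-u_t(i)\ge0 .$$

The optimal costs then become $v-u$. Replacing $\bar c$ by $\min(\bar c,\lambda)$ leaves them unchanged. This follows by backward induction, since an optimal decision has $\bar c\le\lambda$, while an altered decision still costs $\lambda\ge v_t(i)-u_t(i)$.

Divide the truncated costs by $\lambda T$. They now lie in $[0,1/T]$, and the optimal costs are $v'=(v-u)/(\lambda T)\le1/T$. Lemma 4 returns a subsolution $u'$ for this process, with

$$0\le v'-u'\le(u'+1/T)/4\le1/(2T).$$

Truncation only lowers costs, so $u+\lambda Tu'$ is a subsolution of the original process. It lies within $\lambda/2$ of $v$.

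After $p+2h$ such phases we have $\lambda=2^{-p}/T$. At every $(t,i)$, choose a decision that minimizes $c+\mu u_{t+1}$. It satisfies $c+\mu v_{t+1}\le v_t(i)+\lambda$, so the resulting policy loses at most $T\lambda=2^{-p}$. All arithmetic is exact, on numbers of $\mathrm{poly}(k,b,p,\log T)$ bits. We have proved:

THEOREM 1. *For a fully observed nonstationary process with $k$ states and costs in $[0,1]$, all optimal costs can be computed to within $2^{-p}$, together with a policy that is within $2^{-p}$ of optimal from every time and state, in parallel time $p\cdot\mathrm{poly}(k,\log(bpT))$ and with work*

$$mT\cdot\mathrm{poly}(b,p)\cdot(k+\log T)^{O(k^3)}.\qquad■$$

This is consistent with the P-completeness theorem of [PT], whose reduction uses a state for every gate and may produce exponentially small costs.

**4. The partially observed problem.** Without full observation, the rows of a step can no longer be chosen separately. Lemma 2 does not require that they can, so we summarize an interval by a set of whole steps.

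*The unobserved case.* Divide all costs by $T$, and take $\eta=2^{-p}/T$. For $I=[t,t+1)$, let $S_I$ consist of all roundings of the steps available at time $t$. If $I$ has halves $I'$ and $I''$, let $S_I$ consist of all roundings of the products $A'A''$, where $A'\in S_{I'}$ and $A''\in S_{I''}$. With each member of $S_I$ we record one *origin*, namely the step or the pair from which it was obtained. As before, all costs associated with $I$ are at most $|I|/T$, and $|S_I|\le N$.

The product of two steps is affine in each factor. By Lemma 3 and induction, the product of any admissible plan for $I$ lies in the convex hull of $S_I$. Choose a member of $S_{[0,T)}$ with the least cost $\hat J$ from the initial state. Then $\hat J\le\mathrm{OPT}/T$.

Regard this member as a plan of length one, and unfold it level by level. First replace every step by the product $A'A''$ of its origin. This gives a close bounded plan, so Lemma 2 applies. Then replace each product by its two factors, which leaves the cost unchanged. At the last level, replace every step by the input step from which it came.

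The result is an admissible plan, reached by $h+1$ applications of Lemma 2. By (2), its cost $J$ satisfies $J+\eta\le(1+\varepsilon)(\hat J+\eta)$. We multiply by $T$, and count time and work as in Lemma 4, using (4). Put

$$K=\big((k+p+\log T)^k/\varepsilon\big)^{k^2}.$$

THEOREM 2. *For an unobserved nonstationary process with $k$ states and costs in $[0,1]$, a plan of cost at most $(1+\varepsilon)\mathrm{OPT}+2^{-p}$ can be found in parallel time $\mathrm{poly}(k,\log(bpT/\varepsilon))$ with work $mT\,\mathrm{poly}(b,K)$.* ■

*The stationary case.* If the process is stationary, the dyadic intervals of a given length are of at most three kinds. Some contain only real stages, some contain only the appended idle stages, and at most one contains both. Intervals of the same kind have the same summary. So at most $3(h+1)$ summaries need to be computed.

The plan itself may be exponentially long, but the recorded origins describe it. To find the decision at time $t$, start from the chosen member of $S_{[0,T)}$. Read the binary digits of $t$ from the most significant one, and pass to the first factor of the origin on a 0 and to the second on a 1. The origin of the last step reached is the required decision.

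THEOREM 3. *For a stationary unobserved process with $k$ states, costs in $[0,1]$, and a horizon $T$ given in binary, one can compute in sequential time $m\,\mathrm{poly}(b,K)$ a table that describes a plan of cost at most $(1+\varepsilon)\mathrm{OPT}+2^{-p}$. The decision at any time is obtained by $O(\log T)$ lookups. For fixed $k$, the running time and the size of the table are polynomial in $m$, $b$, $\log T$, $p$ and $1/\varepsilon$.* ■

COROLLARY 1. *Fix $k$, and consider a stationary unobserved process with costs in $[0,1]$, an infinite horizon, and a discount factor $\beta\in(0,1)$ given in binary. A description of a plan of discounted cost at most $(1+\varepsilon)\mathrm{OPT}+2^{-p}$ can be computed in time polynomial in the input size, $p$ and $1/\varepsilon$.*

PROOF. Replace discounting by an absorbing state of cost zero, entered with probability $1-\beta$ at every step. If

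$$T\ge\frac{p+1+\log(1/(1-\beta))}{1-\beta},$$

then the cost incurred from time $T$ on is at most $2^{-p-1}$ under any plan. Such a $T$ exists with $\log T=O(b+\log p)$. Apply Theorem 3 with precision $p+1$, and repeat any one decision from time $T$ on. ■

*Controllers with fixed memory.* As in [PT], suppose that the states are partitioned into classes and that only the class of the current state is observed. Each class has at most $m$ decisions. A *$q$-state controller* has a memory with $q$ possible values, one of them initial. At each time it applies a rule that maps the observed class and the memory to a decision and a new memory. The controller has a clock, so the rule may depend on the time in an arbitrary way.

COROLLARY 2. *For fixed $k$ and $q$, Theorems 2 and 3 and Corollary 1 hold for partially observed processes with costs in $[0,1]$, where* OPT *is the least cost of a $q$-state controller and the output is such a controller. In the bounds, $k$ is replaced by $kq$ and $m$ by $(mq)^{kq}$.*

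PROOF. Each rule defines a step on the $kq$ pairs of a state and a memory value. There are at most $(mq)^{kq}$ rules. Choosing a controller is the unobserved problem for these steps. ■

The same proof covers a fixed number of agents, each with its own observations and its own fixed memory.

In the stationary case, Corollary 2 gives an on-line implementation that uses polynomial time per decision and polynomial memory, although the horizon is exponential. The impossibility result of [PT] for on-line implementations concerns exact optimality among all policies, with an unbounded number of states, and so does not apply here.

*Limits of the approximation scheme.* Theorem 1 achieves high precision at a cost polynomial in the number of bits, whereas the work in Theorem 2 is polynomial in $1/\varepsilon$. Moreover the degree of that polynomial bound grows with $k$. We show that both features are necessary, using two known results. It is NP-complete to decide whether given positive integers can be split into two groups with equal products [NBCK]. Bin packing with sizes written in unary is W[1]-hard when the parameter is the number of bins [JKMS].

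THEOREM 4. *Consider the task of finding a plan of cost at most $(1+\varepsilon)\mathrm{OPT}+2^{-p}$ for an unobserved nonstationary process with costs in $[0,1]$.*

(a) *Unless* P = NP, *it cannot be done in time polynomial in the input size, $p$ and $\log(1/\varepsilon)$, even for $k=3$.*

(b) *Unless* FPT = W[1], *it cannot be done in time $f(k)$ times a polynomial in the input size and $p$, for any computable $f$, even for $\varepsilon=1/2$.*

PROOF. Given positive integers $x_1,\dots,x_n$, build a process with $q$ live states and one absorbing state. The first step moves to a uniformly random live state. At time $t=1,\dots,n$, the decision names one live state. From that state the process is absorbed with probability $1-1/x_t$, and in all other cases it stays where it is. The last step costs 1 in the live states, and all other costs are zero. A plan thus splits the integers into $q$ groups. If the groups have products $X_1,\dots,X_q$, its cost is $q^{-1}\sum_j1/X_j$.

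For (a), take $q=2$, and let $X$ be the product of all the integers. The cost is $(X_1+X_2)/(2X)$, where $X_1X_2=X$. If a split with equal products exists, then the optimal plans are exactly such splits. Costs are at most 1 and are multiples of $1/(2X)$. An algorithm run with $\varepsilon=2^{-p}\le1/(8X)$ therefore returns an optimal plan, and $p=O(\log X+1)$ suffices.

For (b), take $q$ bins of capacity $C$ and items of sizes $a_t$. We may assume that the total size is at most $qC$, and we add unit items to make it exactly $qC$. Put $x_t=(2q)^{a_t}$. A valid packing has cost $(2q)^{-C}$. Any other assignment leaves some bin with load at most $C-1$, and so costs at least $2(2q)^{-C}$. With $\varepsilon=1/2$ and $p=\lceil C\log(2q)\rceil+2$, the algorithm must return a valid packing whenever one exists. The sizes and the capacity are unary, so the process and $p$ have polynomial size, and $k=q+1$. ■
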